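# The Price of Missing Environments under Latent Shift with Imperfect Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect proxy splits a latent confounder into $K$ latent equivalent classes (LECs). Rahiminasab et al. (2026) point-identify the target predictor when the source mixture weights over these classes have rank $K$ at every covariate value. We study what is lost when the rank is only $K-d$ and the predictor is nevertheless point-identified. The predictor is then Hölder stable with some exponent $\alpha$, and $n$ proxy queries estimate it at rate $n^{-\alpha/2}$. Full rank gives $\alpha=1$. When all compatible models are strictly positive, we prove that the worst-case exponent is $2^{-\Theta(d)}$, regardless of $K$. Without positivity it is $2^{-\Theta(K^2)}$, already for $d=1$. Both results consist of an explicit example and a general bound of matching form. In the examples, constant accuracy requires doubly exponentially many proxy queries, even for an active learner with unlimited source labels.

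## 1 Introduction

Under latent shift, environments differ only in the law of a hidden confounder $U$. A proxy $W$ can be used to carry a predictor from labeled source environments to an unlabeled target (Alabdulmohsin et al., 2023; Tsai et al., 2024). Rahiminasab et al. (2026) allow several values of $U$ to produce the same proxy law, and group such values into LECs. Their identification theorem rests on a cross-domain rank condition: at each covariate value, the sources must mix the $K$ classes in $K$ linearly independent ways. Their algorithm, PQAL, spends a query budget on finding such sources.

This condition requires at least $K$ environments, so it is natural to ask how far it can be weakened. It is not necessary for identification. The class proxy laws are shared across covariate values, and information missing at one value can be supplied by the others. We determine the worst-case statistical cost of relying on this information.

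- **Each missing environment can halve the exponent:** For every $1\le d\le K-2$, we construct a strictly positive, uniquely determined model with $K-d$ sources and stability exponent at most $2^{-d}$. Every positive, point-identified law with this rank deficiency has exponent at least $2^{-12d-7}$. Neither bound depends on the number of classes, covariate values or proxy values.

- **Without positivity, one missing environment is the worst case:** If zero probabilities are allowed, the worst-case exponent is $2^{-\Theta(K^2)}$ for every $d\ge1$.

- **Active querying cannot recover the loss:** In the positive example, a learner with $n$ adaptive proxy queries and $\ell$ target labels has local minimax error at least $c\min\{n^{-1/2^{d+1}},\ell^{-1/2}\}$, for an absolute constant $c$. In the second example, the same holds with $d$ replaced by $\lfloor(K-1)/8\rfloor^2$.

## 2 Problem formulation

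There are sources $z=1,\dots,S$ and a target $z=S+1$. The covariate $X$ and proxy $W$ take values in finite sets $\mathcal X$ and $\mathcal W$, and $Y\in\{0,1\}$. Every covariate value has positive probability in every environment. We observe $(X,W,Y)$ in the sources and $(X,W)$ in the target.

The LECs $O_1,\dots,O_K$ are the level sets of $u\mapsto P(W\mid U=u)$. Their proxy laws $p_1,\dots,p_K$ form the rows of a matrix $B$. The $S\times K$ matrix $\Pi(x)$ holds the source weights $P(U\in O_j\mid x,z)$, and the row vector $q(x)$ holds the target weights.

**Assumption 1 (Latent shift with $K$ classes).**

1. *Invariance:* $(X,W,Y)\perp Z\mid U$ and $W\perp(X,Y)\mid U$.
2. *Compatibility:* $\mathbb E[Y\mid X=x,U=u]=g_j(x)$ for all $u\in O_j$.
3. *Proxy spanning:* $B$ has rank $K$.
4. *Pooled rank:* the matrix obtained by stacking all $\Pi(x)$ has rank $K$.

**Remark 1 (Relation to the original assumptions).** Item 4 replaces the cross-domain rank condition and is implied by it. It says that $(X,Z)$ is complete, over the sources, for functions that are constant on LECs. Item 2 is the structural form of the compatibility assumption of Rahiminasab et al. (2026). They state that assumption for source means only, but their identification argument also needs the bridge equation in the target. Item 2 supplies both.

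A *model* is a tuple $M=(\Pi,q,B,g)$ satisfying items 3 and 4, where $\Pi(x)$, $q(x)$ and $B$ are row-stochastic and $g(x)\in[0,1]^K$. Write $G(x)=\operatorname{diag}g(x)$. The *observed law* $P_M$ consists of

$$
\mu(x)=\Pi(x)B,\qquad \nu(x)=\Pi(x)G(x)B,\qquad \mu_*(x)=q(x)B. \tag{1}
$$

These arrays list $P(w\mid x,z)$, $P(w,Y=1\mid x,z)$ and $P(w\mid x,S+1)$. The target predictor is $f_M(x)=q(x)g(x)$.

Every model is realized under Assumption 1, with any positive covariate marginals. To see this, take $U=(j,x)$, so that $O_j=\{j\}\times\mathcal X$. We therefore leave the marginals out of the notation and take them uniform in all examples.

**Problem:** Call $P$ *point-identified* if all models generating it have the same predictor $f_P$. How accurately can $f_P$ be learned when the cross-domain rank condition fails?

**Learning setup:** The learner knows $K$, the exact law of $(X,Y)$ in each source, and the law of $X$ in the target. A proxy query names an environment, a covariate value and, in a source, a label of positive probability. It returns the proxy of a fresh unit with those values. The learner makes $n$ queries adaptively and may also see the labels of $\ell$ queried target units. This covers PQAL when its initial proxies are counted in $n$.

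> **Motivating example: Twelve quality grades and two manufacturers**
>
> **Setting:** A product of hidden grade $j\in\{1,\dots,12\}$ is tested at level $x\in\{2,\dots,12\}$, and the top level has two identical variants. The product passes with probability $1/4$, $1/2$ or $3/4$ according as $j<x$, $j=x$ or $j>x$. In these three cases, one manufacturer gives grade $j$ a weight proportional to $2,6,1$, and the other to $1,6,2$. An inspector is twice as likely to report the true grade as any given wrong one. At the target manufacturer, half of the output has grade 1 and the other half is uniform over all grades.
>
> **Result:** The observed law determines the whole model. Yet without target labels, the local minimax error of the predictor is at least $c\,n^{-1/2048}$.

## 3 Notation and Background

**Notation:** We write $[k]=\{1,\dots,k\}$, $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. Matrix inequalities are entrywise. The distance $\Delta(P,P')$ is the largest total variation distance between corresponding observed conditional laws given $(x,z)$.

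### 3.1 Models with the same observed law

**Lemma 1 (Change of basis).** Let $P=(AB,A^1B,aB)$ in the format (1), where the factors are real and have inner dimension $K$. Suppose that $A(x)$, $a(x)$ and $B$ have row sums one, and that $B$ and the stacked matrix $A$ have rank $K$.

(a) The models generating $P$ are exactly the tuples $(AR,aR,R^{-1}B,g')$ in which $R$ is invertible, $R\mathbf 1=\mathbf 1$, the first three components are nonnegative, $g'(x)\in[0,1]^K$, and

$$
A^1(x)R=A(x)RG'(x)\quad\text{for all }x. \tag{2}
$$

(b) If $P$ is a law and a model $M'$ has $\Delta(P_{M'},P)=\varepsilon$, put $R=A^+\Pi'$ and $T=B'B^+$, using pseudoinverses. These matrices are bounded and $R\mathbf 1=\mathbf 1$. Up to errors $O(\varepsilon)$,

$$
RT=I,\quad \Pi'=AR,\quad \Pi'G'=A^1R,\quad q'=aR,\quad B'=TB.
$$

*Proof.* See Appendix A.1.

### 3.2 Effective Łojasiewicz inequalities

We use two published bounds. In both, the exponent does not depend on the number of polynomials.

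**Fact 1** (Kurdyka and Spodzieja, 2014; Li et al., 2015, Corollary 3.8). Let $F$ be a vector of real polynomials of degree at most $D$ in $k$ variables, with a common real zero. On every compact set there is a constant $C$ such that

$$
\operatorname{dist}(\xi,F^{-1}(0))^{D(6D-3)^{k-1}}\le C\|F(\xi)\|.
$$

**Fact 2** (Basu and Mohammad-Nezhad, 2024, Theorem 1 of the arXiv version). Let $F$ and $\Phi$ be continuous real functions on a compact box in $\mathbb R^k$. Suppose that their graphs are defined by Boolean combinations of sign conditions on polynomials of degree at most two, and that $\Phi$ vanishes wherever $F$ does. Then $|\Phi|^{16^{2(k+7)}}\le C|F|$ for some $C$.

## 4 Stability of the point-identified predictor

### 4.1 Rank deficiency and the stability exponent

**Definition 1 (Rank deficiency).** The deficiency of a law is $d=K-\min_x\operatorname{rank}\Pi(x)$.

Both $K$ and $d$ are observable, because $K$ is the rank of the stacked $\mu(x)$ and $\operatorname{rank}\Pi(x)=\operatorname{rank}\mu(x)$. The cross-domain rank condition is $d=0$.

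**Definition 2 (Positive law).** A law is positive if every model generating it has $\Pi>0$, $q>0$, $B>0$ and $0<g<1$.

**Definition 3 (Stability exponent).** For a point-identified law $P$, let $\alpha(P)$ be the supremum of all $\alpha\in[0,1]$ for which some constant $C$ satisfies

$$
\|f_M-f_P\|_\infty\le C\,\Delta(P_M,P)^\alpha \tag{3}
$$

for every model $M$ with the same $K,S,\mathcal X,\mathcal W$. Let $\alpha(K,d)$ be the infimum of $\alpha(P)$ over point-identified laws with $K$ classes and deficiency $d$. Let $\alpha_+(K,d)$ be the infimum over the positive ones.

### 4.2 Theoretical results

We first record the full-rank benchmark, which is the finite form of the bridge formula.

**Proposition 1 (Full rank).** If $d=0$, then $P$ is point-identified and $\alpha(P)=1$.

*Proof.* For each $x$, choose an invertible $K\times K$ submatrix $\mu_{\mathcal I\mathcal J}$ of $\mu(x)$. By (1), every model in which this submatrix is invertible satisfies $f(x)=\mu_{*\mathcal J}\,\mu_{\mathcal I\mathcal J}^{-1}\,\nu_{\mathcal I}\mathbf 1$. This expression is smooth near $P$, and predictors are bounded. ∎

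Our main theorem describes how stability deteriorates as environments are removed.

**Theorem 1 (Positive laws).** For all $1\le d\le K-2$,

$$
2^{-12d-7}\le\alpha_+(K,d)\le2^{-d}.
$$

The right inequality is witnessed by a law with $K-d$ sources, $d+2$ covariate values and $K$ proxy values. Its model is unique up to relabeling, and each $\Pi(x)$ has full row rank.

*Proof sketch.* By (2), each column of $R$ satisfies a system of quadratic equations. In our example, these equations make each partial sum of the column approximately the square of the previous one. A displacement of size $\tau$ therefore changes the observed law by only $\tau^{2^d}$.

For the general bound, an approximate solution lies close either to a linear space of exact solutions or to a rational family with $d+1$ parameters. Each equation can be chosen to involve only $O(d)$ classes. Fact 1 can then be applied in $O(d)$ variables, however large $K$ is. Appendices A.2 and A.3 give the full proof.

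Positivity allows the columns of $R$ to be corrected one at a time. Zero probabilities can couple them, because nonnegativity constrains both $R$ and $R^{-1}$. The exponent is then governed by all $K^2$ entries.

**Theorem 2 (General laws).** For all $K\ge9$ and $1\le d\le K-1$,

$$
2^{-(16K^2+8K+56)}\le\alpha(K,d)\le2^{-\lfloor(K-1)/8\rfloor^2}.
$$

The right inequality is witnessed by a law with $K-d$ sources and $O(K^2)$ covariate and proxy values, in which each $\Pi(x)$ has full row rank.

*Proof sketch.* Compatibility with $P$ can be expressed by quadratic conditions in $2K^2+K$ variables, so Fact 2 gives the left inequality. For the example, nonnegativity forces $R^{-1}$ to be unipotent and to satisfy prescribed row and column conditions. Inverting it computes a matrix product, in which we arrange $\Omega(K^2)$ successive squarings. Appendices A.4 and A.5 give the full proof.

## 5 Limits of active querying

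For a point-identified law $P$, define the local minimax risk

$$
\mathcal R_{n,\ell}(P)=\inf_{\hat f}\ \sup_{M:\ \Delta(P_M,P)\le n^{-1/2}}\ \mathbb E_M\|\hat f-f_M\|_\infty,
$$

where the infimum runs over the learners of Section 2. We read $\ell^{-1/2}$ as $\infty$ when $\ell=0$.

**Theorem 3 (Query complexity).**

(a) For every point-identified $P$ and every $0<\alpha<\alpha(P)$, we have $\mathcal R_{n,0}(P)=O(n^{-\alpha/2})$. A nonadaptive learner that does not know $P$ attains this rate.

(b) Let $P$ be the example of Theorem 1 and $m=d$, or the example of Theorem 2 and $m=\lfloor(K-1)/8\rfloor^2$. For an absolute constant $c>0$ and all $n\ge1$, $\ell\ge0$,

$$
\mathcal R_{n,\ell}(P)\ge c\min\{n^{-1/2^{m+1}},\ \ell^{-1/2}\}.
$$

The bound persists when the supremum is restricted to two models whose laws are both point-identified.

*Proof.* See Appendix A.6.

In particular, without target labels the error is still at least $c/\sqrt2$ after $2^{2^m}$ proxy queries.

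## 6 Related work

**Proxy methods under latent shift:** The closest work is Rahiminasab et al. (2026), from which we take LECs, the cross-domain rank condition and the budgeted setting. Earlier guarantees also use rank or completeness conditions (Miao et al., 2018; Alabdulmohsin et al., 2023; Tsai et al., 2024; Prashant et al., 2025; Iglesias-Alonso et al., 2025). We are not aware of earlier rates for a predictor that stays point-identified after the cross-domain rank condition fails.

**Identification and slow rates in mixtures:** At full rank, (2) is the eigenvector equation used by Kuroki and Pearl (2014). Reading it as a family of rank-one conditions is standard in uniqueness theory for tensor and coupled tensor decompositions (Jiang and Sidiropoulos, 2004; Sørensen and De Lathauwer, 2015). Rates slower than $n^{-1/2}$ are known for mixtures with colliding components (Ho and Nguyen, 2016; Heinrich and Kahn, 2018) and for degenerate topic models (Wang, 2019). In our examples, the number of classes is known and their proxy laws remain linearly independent.

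**Algebraic constructions:** Repeated squaring is the classical source of large Łojasiewicz exponents (Kollár, 1999; Basu and Mohammad-Nezhad, 2024, Example 1). Our contribution is to realize it within latent shift and to bound its extent by the rank deficiency.

Theorem 2 borrows several further ideas. The change-of-basis description of nonnegative factorizations appears in Vavasis (2009), and Arora et al. (2012) use a description in $O(K^2)$ variables. Shitov (2016) and Dobbins et al. (2019) encode polynomial systems in nonnegative factorizations and nested polytopes, the latter through arrays with row and column constraints. Their constructions do not require the inner dimension to equal the rank, as our setting does. Extracting quadratically many approximate scalar products from one matrix product is an idea of Strassen (1987).

## 7 Discussion

- **Worst-case scope:** The examples have carefully chosen weights. They rule out a general guarantee near the parametric rate, but do not describe typical laws.
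- **Constants:** We determine $\log(1/\alpha)$ up to absolute factors. Whether $\alpha_+(K,d)=2^{-d-o(d)}$ remains open.
- **Model assumptions:** The stability guarantees use finite alphabets, a known number of classes, class-level outcome means and the absence of a direct effect of $W$ on $Y$. The lower bounds on risk carry over to any larger model class containing our examples.

## 8 Conclusion

The cross-domain rank condition is not necessary for point-identification, but it cannot be relaxed by even one dimension while keeping a general root-$n$ guarantee. The worst-case stability exponent is $2^{-\Theta(d)}$ for positive laws and $2^{-\Theta(K^2)}$ in general. Adaptive selection of proxies does not improve these orders.

## A Proof of theorems

### A.1 Proof of Lemma 1

For (b), $R$ and $T$ are bounded because $\Pi'$ and $B'$ are stochastic. Also $R\mathbf 1=A^+\mathbf 1=A^+A\mathbf 1=\mathbf 1$. Multiplying the approximate identities between the two observed laws by $A^+$ and $B^+$ gives, up to $O(\varepsilon)$,

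$$
RB'=B,\quad RT=I,\quad \Pi'T=A,\quad \Pi'G'T=A^1,\quad q'T=a.
$$

We may assume that $\varepsilon$ is small. Then $T^{-1}=(RT)^{-1}R$ is bounded, so $TR=T(RT)T^{-1}=I+O(\varepsilon)$. Multiplying the first identity by $T$ on the left, and the last three by $R$ on the right, proves (b).

With $\varepsilon=0$, this shows that every model generating $P$ has the form in (a). The converse follows by substitution in (1). ∎

### A.2 Proof of Theorem 1: the general bound

Put $\Lambda=3\cdot15^{3d+1}$, and note that $2\Lambda=90\cdot3375^d\le2^{12d+7}$.

**Lemma 2 (Correcting one class).** Fix a model with $\Pi>0$ and deficiency at most $d$, and fix a class $j$. For $r\in\mathbb R^K$ and $t\in\mathbb R^{\mathcal X}$, let

$$
\varepsilon(r,t)=\max_x\|\Pi(x)(G(x)-t_xI)r\|.
$$

Every $(r,t)$ sufficiently close to $(e_j,g_j)$ lies within $C\varepsilon(r,t)^{1/(2\Lambda)}$ of a zero of $\varepsilon$.

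*Proof.* Write $\varepsilon=\varepsilon(r,t)$, which we may take to be small and positive. Let $D_x=G(x)-g_j(x)I$, $s_x=t_x-g_j(x)$ and $\mathcal K_x=\ker\Pi(x)$. Then $\dim\mathcal K_x\le d$ and

$$
\operatorname{dist}\big((D_x-s_xI)r,\ \mathcal K_x\big)=O(\varepsilon). \tag{4}
$$

Suppose first that $|s_x|\le\sqrt\varepsilon$ for every $x$. Then $\Pi(x)D_xr=O(\sqrt\varepsilon)$ for every $x$. Let $\bar r$ be the projection of $r$ onto the common kernel of the matrices $\Pi(x)D_x$. The pair $(\bar r,g_j)$ is a zero at distance $O(\sqrt\varepsilon)$, as required.

Otherwise, fix $x_1$ with $|s_{x_1}|>\sqrt\varepsilon$, and write $D$, $s$, $\mathcal K$ for the objects at $x_1$.

*Step 1: a family with few parameters.* Let $E=\{k:D_{kk}=0\}$. Choose a basis $\kappa^1,\kappa^2,\dots$ of $\mathcal K$ whose first $d_0$ members span the vectors of $\mathcal K$ that vanish on $E$. For small $u\ne0$, let $\Psi(u)$ have columns

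$$
(D-uI)^{-1}\kappa^i\quad(i\le d_0),\qquad u(D-uI)^{-1}\kappa^i\quad(i>d_0).
$$

Its range is $(D-uI)^{-1}\mathcal K$. Its rows indexed by $E$ are constant, and each row $k\notin E$ is an affine function of $u$ divided by $D_{kk}-u$. Hence $\Psi$ extends smoothly to $u=0$.

The first $d_0$ columns of $\Psi(0)$ are independent and vanish on $E$. The others are independent and vanish off $E$. Thus $\Psi(u)$ is uniformly injective near zero. Since $\|(D-sI)^{-1}\|=O(\varepsilon^{-1/2})$, equation (4) gives

$$
r=\Psi(s)c+O(\sqrt\varepsilon) \tag{5}
$$

for a bounded vector $c$ of dimension at most $d$.

*Step 2: sparse equations.* On $\mathcal K_x$, some set of at most $d$ coordinates determines all others linearly. So $\mathcal K_x$ is the common kernel of a finite set $\mathcal L_x$ of row vectors with at most $d+1$ nonzero entries each. As $e_j\notin\mathcal K_x$, some $\lambda_x\in\mathcal L_x$ has $\lambda_xe_j\ne0$. For $v$ near $e_j$ and $\lambda\in\mathcal L_x$, define

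$$
\hat t_x(v)=\frac{\lambda_xG(x)v}{\lambda_xv},\qquad
Q_{x,\lambda}(v)=(\lambda G(x)v)(\lambda_xv)-(\lambda_xG(x)v)(\lambda v).
$$

By (4), $t=\hat t(r)+O(\varepsilon)$ and $Q_{x,\lambda}(r)=O(\varepsilon)$. Conversely, if all $Q_{x,\lambda}(v)$ vanish, then $(v,\hat t(v))$ is a zero of $\varepsilon$.

*Step 3: applying Fact 1.* Each linear factor in $Q_{x,\lambda}(\Psi(u)c)$ involves at most $d+1$ rows of $\Psi$. Clear the denominators, which do not vanish near $u=0$. The result is quadratic in $c$ and has degree at most $2d+2$ in $u$.

Replace each power $u^i$ by a variable $u_i$, and add the equations $u_{i+1}=u_1u_i$. This gives a system of degree at most three in at most $3d+2$ variables, and the origin is one of its zeros. By (5), its residual at $(c,s,s^2,\dots)$ is $O(\sqrt\varepsilon)$. Fact 1 gives a zero $(\bar c,\bar u,\bar u^2,\dots)$ within $O(\varepsilon^{1/(2\Lambda)})$.

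With $\bar r=\Psi(\bar u)\bar c$, the pair $(\bar r,\hat t(\bar r))$ is the required zero. The constants are uniform because there are finitely many choices of $x_1$. ∎

Now let $P$ be positive and point-identified, with deficiency $d$. Suppose that (3) fails for $\alpha=1/(2\Lambda)$. Then there is a sequence of models $M'$ with $\varepsilon=\Delta(P_{M'},P)\to0$ and $\|f_{M'}-f_P\|_\infty/\varepsilon^\alpha\to\infty$. Pass to a subsequence converging to $M=(\Pi,q,B,g)$. The limit generates $P$, so it satisfies both rank assumptions and is strictly positive.

Apply Lemma 1(b) with $A=\Pi$, $A^1=\Pi G$ and $a=q$. Then $R\to I$ and

$$
\Pi(x)\big(G(x)-g'_j(x)I\big)Re_j=O(\varepsilon)\quad\text{for all }x,j.
$$

Applying Lemma 2 to each column gives $(\bar R,\bar g)$ within $O(\varepsilon^\alpha)$ of $(R,g')$ that satisfies (2) exactly. Since $R\mathbf 1=\mathbf 1$, we have $\bar R^{-1}\mathbf 1=\mathbf 1+O(\varepsilon^\alpha)$. Replace $\bar R$ by $\bar R\operatorname{diag}(\bar R^{-1}\mathbf 1)$. This preserves (2) and the error bound, and makes the row sums one.

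The tuple $(\Pi\bar R,q\bar R,\bar R^{-1}B,\bar g)$ converges to $M$, so it eventually satisfies all sign constraints. By Lemma 1(a) it generates $P$, and therefore $q\bar R\bar g=f_P$. It follows that

$$
f_{M'}=qRg'+O(\varepsilon)=f_P+O(\varepsilon^\alpha),
$$

a contradiction. ∎

### A.3 Proof of Theorem 1: the example

Both of our examples have the following form.

**Definition 4 (Hard family).** Models $M_\tau$, $0\le\tau\le1$, form a hard family of order $m$ if:

- **(H1)** All their laws are point-identified and have the same source laws of $(X,Y)$.
- **(H2)** Each answer to each proxy query has probability under $M_\tau$ within a factor $1\pm\tau^{2^m}$ of its probability under $M_0$.
- **(H3)** $\|f_{M_\tau}-f_{M_0}\|_\infty\ge\tau/100$.
- **(H4)** For every $(x,w)$, the Kullback–Leibler divergence of the target label law under $M_\tau$ from that under $M_0$ is at most $C_0\tau^2$, with $C_0$ absolute.

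By (H1) and (H2), $\Delta(P_{M_\tau},P_{M_0})\le\tau^{2^m}$. Letting $\tau\to0$ in (H3) then gives $\alpha(P_{M_0})\le2^{-m}$. We construct a hard family of order $d$ with positive laws.

**Step 1: the base model.** Put $h=d+2$, $S=K-d$, $\mathcal W=[K]$ and $\mathcal X=\{2,\dots,h,h'\}$, where $h'$ is a second copy of $h$. Call classes $j\le h$ *core* classes and the others *padding* classes. Define an $S\times K$ matrix $H(x)$ and the means as follows.

| Class | Column $j$ of $H(x)$ | $g_j(x)$ |
|---|---|---|
| $j<x$ | $e_1$ | $1/4$ |
| $j=x$ | $2e_1+2e_2$ | $1/2$ |
| $x<j\le h$ | $e_2$ | $3/4$ |
| $j>h$ | $e_{j-d}$ | $(1+j/K)/10$ |

Let $\Pi(x)$ be $(I+J)H(x)$ with its rows normalized. It is positive, has rank $S$, and has the same kernel as $H(x)$. Complete $M_0$ with

$$
B=\frac{I+J}{K+1},\qquad q(x)=\frac12e_1^\top+\frac1{2K}\mathbf 1^\top .
$$

For $v\in\mathbb R^K$, put $\sigma_k=v_1+\dots+v_k$. The first two coordinates of $H(x)v$ and of $H(x)G(x)v$ are

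$$
\big(2\sigma_x-\sigma_{x-1},\ \ \sigma_h+\sigma_x-2\sigma_{x-1}\big)
\quad\text{and}\quad
\big(\sigma_x-\tfrac34\sigma_{x-1},\ \ \tfrac34\sigma_h+\tfrac14\sigma_x-\sigma_{x-1}\big). \tag{6}
$$

Suppose $H(x)v=0$ for all $x$. The case $x=h$ gives $\sigma_h=\sigma_{h-1}=0$, and descending in $x$ shows that the core part vanishes. The remaining rows show that the padding part vanishes. So the pooled rank is $K$.

Expanding the determinant shows that the two vectors in (6) are linearly dependent exactly when

$$
\sigma_h\sigma_x=\sigma_{x-1}^2-\sigma_{x-1}\sigma_x+\sigma_x^2. \tag{7}
$$

**Step 2: the perturbed model.** Put $y_0=0$, $y_1=\tau/10$ and $y_h=1$. For $2\le x<h$, let $y_x$ be the smaller root of

$$
y^2-(1+y_{x-1})y+y_{x-1}^2=0.
$$

The left side is nonnegative at $0$ and nonpositive at $y_{x-1}^2$. Hence $0\le y_x\le y_{x-1}^2$, and $y_x>0$ when $\tau>0$. In particular,

$$
\theta:=y_{h-1}\le(\tau/10)^{2^d}.
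$$

Let $r_k=y_k-y_{k-1}$ on the core and $r_k=0$ on the padding. Then $r$ satisfies (7) for every $x<h$. For $k<h$, put $\rho_k=r_k/(1-\theta)$, and put $\gamma=\theta/(4(1-\theta))$. Thus $|\rho_k|\le1/9$ and $\sum_{k<h}\rho_k=4\gamma$. Define

$$
R=I+\sum_{k<h}\rho_k\,e_k(e_h-e_k)^\top .
$$

This matrix is invertible and $R\mathbf 1=\mathbf 1$. Its column $h$ is $r/(1-\theta)$, and each other column $k$ is a positive multiple of $e_k$.

Let $M_\tau=(\Pi R,qR,B',g')$, where $B'=R^{-1}B$ and $g'$ equals $g$ apart from three changes.

- For $x<h$, set $g'_h(x)=\dfrac34-\dfrac{r_x}{2(1+y_x-2y_{x-1})}$. This lies in $[\frac34,\frac34+\frac\tau{16}]$, and (6) and (7) give $H(x)G(x)r=g'_h(x)H(x)r$.
- At $x=h$, lower the mean of every class $k<h$ by $\gamma/\sum_{k<h}(1-\rho_k)$.
- At $x=h'$, lower the mean of class 1 alone by $\gamma/(1-\rho_1)$.

We check that $M_\tau$ is strictly positive. The means lie in $(0,1)$ because $\gamma<1/300$. The first two coordinates of $H(x)r$ are at least $-0.1$ and $0.8$ respectively, and the others vanish. Hence $(I+J)H(x)r>0$, and so $\Pi R>0$. Column $h$ of $qR$ equals $\rho_1/2+(1+4\gamma)/(2K)>0$. Finally, the altered rows of $B'$ are $(p_k-\rho_kp_h)/(1-\rho_k)$, so all entries of $B'$ lie strictly between $0$ and $3/(K+1)$.

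**Step 3: distances.** The arrays $\mu$ and $\mu_*$ are unchanged, and

$$
\nu'(x)-\nu(x)=\Pi(x)\big(RG'(x)-G(x)R\big)B'.
$$

This vanishes for $x<h$. For $x\in\{h,h'\}$, the first $h-1$ columns of $\Pi(x)$ coincide, and direct substitution gives

$$
\Pi(x)\big(RG'(x)-G(x)R\big)=\gamma\,\Pi(x)e_1\,(e_h-\omega_x)^\top
$$

for a probability vector $\omega_x$. The row sums vanish, so the source laws of $(X,Y)$ are unchanged.

Each probability $P(w,y\mid x,z)$ changes by at most $3\gamma\,\Pi_{z1}(x)/(K+1)$. Under $M_0$ it is at least $\Pi_{z1}(x)/(4(K+1))$, from class 1 alone. The relative change is therefore at most $12\gamma\le4\theta\le\tau^{2^d}$, which proves (H2).

At $x=h$, the entries of $Rg'-g$ sum to zero, and the first is at least $\rho_1/4-\gamma$. Hence

$$
f_{M_\tau}(h)-f_{M_0}(h)\ge\frac{y_1-\theta}{8(1-\theta)}\ge\frac\tau{100},
$$

which is (H3).

Each row of $RG'-GR$ has at most two nonzero entries, both $O(\tau)$. Since $B'\le3/(K+1)$ and $\mu_*\ge1/(K+1)$, the target probability $P(Y=1\mid x,w)$ changes by $O(\tau)$, with an absolute constant. Under $M_0$ it lies in $[1/10,3/4]$. This proves (H4).

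**Step 4: uniqueness.** Apply Lemma 1(a) with $M_\tau$ as the reference. Each column $w$ of an admissible change of basis satisfies

$$
H(x)R\big(G'(x)-t_xI\big)w=0\quad\text{for all }x \tag{8}
$$

for some numbers $t_x$. We show that $w$ is a multiple of a coordinate vector.

Suppose first that the core part of $w$ is nonzero. Put $v=Rw$, with partial sums $\sigma_k$. For $x<h$ we have $HRG'=HGR$, so (7) holds. Its right side is a positive definite form, so $\sigma_h=0$ would force the core part to vanish. We may therefore scale to $\sigma_h=1$, and then $\sigma_x\ge0$ for $2\le x<h$.

*If $w_h=0$,* then $v_h=0$ and $\sigma_{h-1}=1$. In (7), $\sigma_x=1$ implies $\sigma_{x-1}\in\{0,1\}$, and $\sigma_x=0$ implies $\sigma_{x-1}=0$. The core part of $v$ is therefore some $e_k$ with $k<h$, and that of $w$ is a multiple of $e_k$.

*If $w_h\ne0$,* the second row of (8) at $h$ and $h'$ gives $t_h=t_{h'}=1/2$. The first row at $h$ then gives $\sum_{k<h}(1-\rho_k)w_k=0$. Since $v_k=(1-\rho_k)w_k+\rho_kw_h$ for $k<h$ and $\sigma_h=1$, we obtain $w_h=1-\theta$ and $\sigma_{h-1}=\theta$.

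- For $\tau=0$, equation (7) now gives $\sigma_k=0$ for all $k<h$.
- For $\tau>0$, the first row at $h'$ gives $w_1=0$, so $\sigma_1=y_1$. Whenever $\sigma_x=y_x\in(0,1)$, the two roots of (7) in $\sigma_{x-1}$ have opposite signs. Descending from $x=h-1$ and using nonnegativity gives $\sigma_k=y_k$ for $2\le k<h$.

In both cases the core part of $v$ is $r$, so the core part of $w$ is a multiple of $e_h$.

Whenever the core part is nonzero, we thus have $t_2=g'_k(2)\ge1/4$ for a core class $k$. Padding means are at most $1/5$, so (8) forces the padding part to vanish. If instead the core part vanishes, the distinct padding means allow only one nonzero coordinate.

An invertible matrix with such columns and with row sums one is a permutation matrix. So $M_\tau$ is unique up to relabeling, and its law is positive and point-identified. This completes (H1). ∎

### A.4 Proof of Theorem 2: the general bound

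Fix a point-identified law $P$, a factorization as in Lemma 1, and a covariate value $x_0$. Let $(R,T,\gamma)$ range over a compact box that contains all pairs $(R,T)$ from Lemma 1(b), with $\gamma\in[0,1]^K$. Consider the following conditions, for all $x$ and $j$:

$$
\begin{gathered}
RT=I,\qquad R\mathbf 1=\mathbf 1,\qquad TB\ge0,\qquad a(x)R\ge0,\qquad 0\le A^1(x)R\le A(x)R,\\
\text{all }2\times2\text{ minors of }[\,A(x)Re_j,\ A^1(x)Re_j\,]\text{ vanish},\\
A^1(x_0)R=A(x_0)R\operatorname{diag}\gamma .
\end{gathered}
$$

They have degree at most two in $2K^2+K$ variables. Let $F$ be their largest violation, and let $\Phi=a(x_0)R\gamma-f_P(x_0)$. The graphs of $F$ and $\Phi$ have the form required by Fact 2.

If $F=0$, then each $A^1(x)Re_j$ equals $g_j(x)A(x)Re_j$ for some $g_j(x)\in[0,1]$, and we may take $g(x_0)=\gamma$. Lemma 1(a) gives a model generating $P$, so $\Phi=0$. Fact 2 yields

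$$
|\Phi|^{2^{16K^2+8K+56}}\le CF.
$$

For a model $M'$ at distance $\varepsilon$, take $(R,T)$ from Lemma 1(b) and $\gamma=g'(x_0)$. Then $F=O(\varepsilon)$ and $\Phi=f_{M'}(x_0)-f_P(x_0)+O(\varepsilon)$. Taking the maximum over $x_0$ proves the bound. ∎

### A.5 Proof of Theorem 2: the example

Let $\mathcal N$ be the set of strictly upper triangular $K\times K$ matrices with zero row and column sums. Write $N^\sharp=(I+N)^{-1}-I$, which lies in $\mathcal N$ whenever $N$ does.

A *row condition* is an affine inequality $\phi(N_{i\cdot})\ge0$ in one row of $N$. A *column condition* is a homogeneous linear inequality $\psi(N^\sharp_{\cdot j})\ge0$ in the off-diagonal entries of one column of $N^\sharp$. All coefficients and constant terms are scaled to lie in $[-1,1]$. An equality counts as two conditions.

**Lemma 3 (Enforcing conditions through nonnegativity).** Take a finite list of row and column conditions. Suppose that, for every solution $N\in\mathcal N$, all entries of $N$ and $N^\sharp$ have absolute value at most $1/(64K^2)$. Then there are a stochastic matrix $A_0$ and a real matrix $B$ with $B\mathbf 1=\mathbf 1$, both of rank $K$, with the following property. An invertible $T$ with $T\mathbf 1=\mathbf 1$ satisfies

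$$
A_0T^{-1}\ge0,\qquad TB\ge0
$$

if and only if, up to row order, $T=I+N$ for a solution $N\in\mathcal N$.

*Proof.* Add the conditions $N_{ik}=0$ for $k<i$ and $N^\sharp_{kj}=0$ for $k>j$. Also add the trivial condition $0\ge0$ for every row and column. The solutions in $\mathcal N$ are unchanged. Put $\eta=1/(64K)$ and $C=(1-\eta)I+\eta J/K$.

The rows of $A_0$ are the rows of $C$ and, for each column condition, the normalized coefficient vector of

$$
r\mapsto\sum_{k\ne j}r_k+\psi(r)/4.
$$

Let $b_1,\dots,b_L$ be the columns of $C$ together with, for each row condition, the vector $b$ defined by

$$
tb=1-t_i+\phi(t-e_i^\top)/4\quad\text{for all rows $t$ with }t\mathbf 1=1.
$$

Their entries have absolute value at most two. The columns of $B$ are the vectors $b_l/(4L)$ and one further column $\mathbf 1-\sum_lb_l/(4L)$.

*Sufficiency.* Let $T=I+N$ for a solution $N$. Then $TC=C+(1-\eta)N\ge0$ and $CT^{-1}=C+(1-\eta)N^\sharp\ge0$. The form attached to a row condition equals $\phi/4\ge0$ on its own row of $T$, and is at least $1-\eta-(3+\eta)/4>0$ on the others. The form attached to a column condition equals $\psi/4\ge0$ on its own column of $T^{-1}$, and is at least $(3-5\eta)/4>0$ on the others. The last column of $TB$ is nonnegative because $|Tb_l|\le4$ entrywise.

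*Necessity.* The matrices $CT^{-1}$ and $TC$ are stochastic, and their product $C^2$ has diagonal entries at least $1-2\eta$. So every column of $TC$ contains an entry at least $1-2\eta$. These entries lie in different rows, and we reorder the rows of $T$ to put them on the diagonal.

In the maximum row-sum norm, $\|TC-I\|\le4\eta$ and $\|C-I\|\le2\eta$. Hence $N=T-I=(TC-C)C^{-1}$ satisfies $\|N\|\le7\eta$ and $\|N^\sharp\|\le8\eta$.

Put $s_i=-N_{ii}$ and $s'_j=\sum_{k\ne j}N^\sharp_{kj}$. The forms attached to the added conditions give

$$
s_i,s'_j\ge0,\qquad |N_{ik}|\le4s_i\ \ (k\le i),\qquad |N^\sharp_{kj}|\le4s'_j\ \ (k>j).
$$

Let $\Sigma=\sum_is_i+\sum_js'_j$. Since $N^\sharp\mathbf 1=0$ and $N+N^\sharp+NN^\sharp=0$,

$$
\Sigma=-\operatorname{tr}N-\operatorname{tr}N^\sharp=\operatorname{tr}(NN^\sharp)
\le8\eta\Big(\sum_{k\le i}|N_{ik}|+\sum_{k>i}|N^\sharp_{ki}|\Big)\le32\eta K\Sigma=\Sigma/2 .
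$$

Thus $\Sigma=0$. It follows that $N$ is strictly upper triangular and that $N^\sharp$ has zero column sums, so $N\in\mathcal N$. The remaining forms now give the original conditions. ∎

We now construct a hard family of order $m=h^2$, where in this subsection $h=\lfloor(K-1)/8\rfloor$.

**Step 1: $h^2$ squarings in one matrix product.** Let $V$ be an $h\times2h$ array. List its left $h\times h$ block in lexicographic order as $u_1,\dots,u_m$. For $|j|<h$, define

$$
E(V)_{ij}=V_{i,i+j},\qquad F(V)_{jk}=V_{k-j,k},
$$

where an entry is zero unless both indices of $V$ lie in $[h]$. If $u_l=V_{ik}$, put

$$
\omega_l=\frac{(EF)_{ik}}{4h}=\frac1{4h}\sum_tV_{i,k+t}V_{i-t,k}.
$$

The sum has at most $h$ terms. One is $u_l^2$, and each of the others contains a variable later than $u_l$. Consider the equations

$$
u_1=\tau,\qquad u_{l+1}=\omega_l\quad(1\le l\le m). \tag{9}
$$

The first $m-1$ recursions define a monotone map of $[0,1]^{m-1}$ into itself, with Lipschitz constant at most $1/2$ in the maximum norm. So (9) has a unique solution with entries in $[0,1]$. Iterating from zero shows that this solution is nondecreasing in $\tau$. The terms $u_l^2$ then show, by induction on $l$, that $\theta(\tau):=u_{m+1}$ is strictly increasing.

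Let $\bar u_l=\max_{l\le l'\le m+1}u_{l'}$. Then $\bar u_{l+1}\le\bar u_l^2/4+\bar u_{l+1}/4$, so $\bar u_{l+1}\le\bar u_l^2/3$. This gives $\bar u_1=\tau$ and

$$
\theta(\tau)\le\tau^{2^m}. \tag{10}
$$

**Step 2: encoding the equations.** A matrix in $\mathcal N$ is determined by its central $(K-2)\times(K-2)$ block, which may be any strictly upper triangular matrix. Taking this block commutes with $\sharp$.

Partition the central indices into five groups of sizes $h,\ h,\ K-2-6h,\ 2h,\ 2h$. The third size is at least $2h-1$, and we pad $E$ and $F$ with zeros to fit it. With $\delta=1/(64K^4)$, require the central block to be

$$
\begin{pmatrix}
0&0&\delta E(V)&\delta^2E(V)F(V)&\delta V\\
0&0&0&\delta V&\delta V\\
0&0&0&\delta F(V)&0\\
0&0&0&0&0\\
0&0&0&0&0
\end{pmatrix}.
$$

This form can be imposed by row and column conditions. Write $N_{[ab]}$ for the blocks. Row conditions impose the zero pattern, $N_{[13]}=E(N_{[15]})$ and $N_{[24]}=N_{[25]}$. Given the zero pattern, the central block of $N^\sharp$ equals that of $-N$, except that $N^\sharp_{[14]}=N_{[13]}N_{[34]}-N_{[14]}$. Column conditions can therefore impose $N_{[15]}=N_{[25]}$, $N_{[34]}=F(N_{[24]})$ and $N^\sharp_{[14]}=0$.

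Next impose $0\le V\le1$, $\omega_m=\theta(\tau)$, and $u_{l+1}=\omega_l$ for $l<m$. These are row conditions, except when $l=ih$ ends a row. In that case, use the three conditions

$$
V_{i,h+i}=\omega_{ih},\qquad V_{i,h+i}=V_{i+1,h+i},\qquad V_{i+1,h+i}=V_{i+1,1}.
$$

The middle one is a column condition and the other two are row conditions. Finally, impose $V_{1,2h}=(1+8u_1)/9$, and set the unused entries of $V$ to zero.

Because $\theta$ is injective, there is exactly one solution $N_\tau$, and it has $u_1=\tau$. The central entries of $N_\tau$ and $N_\tau^\sharp$ have absolute value at most $\delta$, and the border entries at most $K^2\delta$. So Lemma 3 applies. It gives $A_0$, which does not depend on $\tau$, and $B_\tau$. Put $T=I+N_\tau$.

**Step 3: the observed law.** Let $S=K-d$. We specify the factors of Lemma 1, with $B=B_\tau$.

For each row $a$ of $A_0$, introduce one covariate value. At this value, source 1 and the target both have the row $a$. The other $S-1$ sources have rows of $C$, chosen so that all $S$ source rows are independent. Set $A^1=0$ there. Every row of $C$ occurs at some covariate value, so the stacked matrix has rank $K$.

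Add one last covariate value $x_*$. Let $b=K-1$, $\xi=2e_1-e_2-e_{h+2}$ and $v=(1+8\tau)/9$. From the block form,

$$
e_b^\top T^{-1}=e_b^\top,\qquad T^{-1}e_b=e_b+\delta v\,\xi .
$$

For $k\ne b$, put $\lambda_k=(\mathbf 1-e_b+e_1+e_k)^\top$ and $\beta_k=\delta\lambda_k\xi/3$. The $K-1$ vectors $\lambda_k$ are independent, and $\beta_k>0$ because $\lambda_k\xi=2+\xi_k\ge1$. Assign $S$ distinct indices $k\ne b$ to the sources. Their rows of $A(x_*)$ and $A^1(x_*)$ are

$$
(\lambda_k+\beta_ke_b^\top)/c_k\qquad\text{and}\qquad\beta_ke_b^\top/c_k,
$$

where $c_k$ normalizes the first vector. The target has $a(x_*)=e_b^\top$.

In $A(x_*)T^{-1}$, entry $b$ of this row equals $\beta_k(1+3v)/c_k$, and every other entry is at least $(1-3\eta)/c_k>0$. Also $A^1(x_*)T^{-1}=A^1(x_*)$. So (2) holds with $R=T^{-1}$ exactly when $g_b(x_*)=1/(1+3v)$ and all other means at $x_*$ are zero. Taking $g=0$ at the other covariate values gives a model $M_\tau$.

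**Step 4: the family is hard.** By Lemmas 1 and 3, every model with this law uses the same $T$, up to relabeling. Its predictor is therefore

$$
f(x_*)=\frac3{4+8\tau},\qquad f(x)=0\quad(x\ne x_*).
$$

The second identity holds because the target has the same weights as source 1. The source label probabilities $A^1(x)\mathbf 1$ do not depend on $\tau$. This proves (H1).

The value $f(x_*)$ differs from $3/4$ by between $\tau/2$ and $3\tau/2$. In the target, $Y$ is independent of $W$ given $X$. This proves (H3), and (H4) with $C_0=12$.

For (H2), note that $\tau$ enters $B_\tau$ only through the two row conditions expressing $\delta^2\omega_m=\delta^2\theta(\tau)$. Both belong to row $i=h+1$. At $\tau=0$, their vectors $b_l$ have entry $0$ at position $i$ and all other entries at least $3/4$. They change by $\pm\delta^2\theta(\tau)\mathbf 1/4$, so the last column of $B_\tau$ is unchanged.

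Each proxy query has answer law $aB_\tau$, where $a$ is a row of $A_0$, a normalized $\lambda_k$, or $e_b^\top$. In every case $a$ is a probability vector that does not depend on $\tau$ and has $a_i\le1-\eta/2$. By (10), the relative change in an answer probability is at most

$$
\frac{\delta^2\theta(\tau)/4}{3\eta/8}\le\tau^{2^m}.
$$

This proves (H2). The construction uses $O(K^2)$ conditions, which gives the stated alphabet sizes. ∎

### A.6 Proof of Theorem 3

(a) Spread the queries evenly over the pairs $(x,z)$. In a source, draw the label from its known conditional law before each query. If the true model is $M$, the empirical law $\hat P$ satisfies $\mathbb E\,\Delta(\hat P,P_M)=O(n^{-1/2})$, uniformly in $M$.

Choose a model $\hat M$ that minimizes $\Delta(P_{\hat M},\hat P)$ to within $1/n$. If $\Delta(P_M,P)\le n^{-1/2}$, the triangle inequality gives $\mathbb E\,\Delta(P_{\hat M},P)=O(n^{-1/2})$. Apply (3) to both $\hat M$ and $M$, and use Jensen's inequality. This gives $\mathbb E\|f_{\hat M}-f_M\|_\infty=O(n^{-\alpha/2})$.

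(b) Let $(M_\tau)$ be the hard family of order $m$, with $P=P_{M_0}$. By (H1), the information given to the learner in advance is the same for all $\tau$. By (H2), each proxy answer has chi-squared divergence, and hence Kullback–Leibler divergence, at most $\tau^{2^{m+1}}$. By (H4) and the chain rule, the divergence between the full transcripts under $M_\tau$ and $M_0$ is at most

$$
n\tau^{2^{m+1}}+C_0\ell\tau^2 .
$$

Choose

$$
\tau=\frac{\min\{n^{-1/2^{m+1}},\ \ell^{-1/2}\}}{\sqrt{2(1+C_0)}}.
$$

The divergence is then at most $1/2$. By Pinsker's inequality, the transcripts have total variation distance at most $1/2$. Also $\Delta(P_{M_\tau},P)\le\tau^{2^m}\le n^{-1/2}$, so both models enter the supremum that defines the risk.

By (H3), the errors of any estimate under the two models sum to at least $\tau/100$. Integrating this inequality against the minimum of the two transcript laws shows that one of the two expected errors is at least $\tau/400$. ∎
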